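# Learning Hidden Markov Models Using Viterbi Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Viterbi training, also called segmental $k$-means, is the standard hard-assignment method for fitting a hidden Markov model. Its objective improves in every round, but it has been open when a randomly started run learns the model. We answer this question for the symmetric two-state model with emissions $N(\pm\mu,I_d)$ and switching probability $\delta$. The algorithm re-estimates both parameters and uses the same sequence in every round.

We show that there is a sharp threshold at
$$\|\mu\|^2=\frac{\delta}{2(1-\delta)}\,\log d,$$
for every initial switching probability in $(0,1/2)$ and every sequence length $n\ge d^{3+\eta}$. Above it, Viterbi training recovers the parameters and almost all of the hidden states. Below it, the estimates collapse to zero and no round decodes better than chance, however long the sequence is.

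Finally, we show that the logarithm comes from the treatment of the transitions. If they start out uniform, a dimension-free separation suffices. If they are held fixed, there is a second sharp threshold, which does not depend on $d$.

## 1 Introduction

Viterbi training [J76, JR90] is the analogue of $k$-means for sequences. It alternates between computing the most likely path of hidden states and refitting the parameters as though that path were correct. It has long been used as a cheap substitute for the Baum–Welch algorithm, yet little has been proved about its output.

Three questions arise. The first is whether the iteration converges, which was studied in [JR90]. The second is how biased it is near the true parameters [ME91, LK08]. The third is whether it gets near them at all, when it starts with no knowledge of them. For a balanced mixture of two spherical Gaussians, Chaudhuri, Dasgupta and Vattani [CDV09] showed that $2$-means finds the direction of the means at any separation. To our knowledge, no answer of either kind was known for a Gaussian hidden Markov model.

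In this paper we settle the third question for the two-state model of [YBW17, ZW22]. One might expect the answer to be at least as favorable as for mixtures, since neighboring observations help in decoding. In fact, Viterbi training needs a separation that grows with the dimension, even with unlimited data.

Our starting point is the potential function of [CDV09], the angle $\theta_t$ between the current estimate and the true mean. They write the next estimate as $\xi u+m\mu$, where $u$ is the current direction, and compute $\xi$ and $m$ in closed form. The Viterbi decoder couples all the observations, so that computation is unavailable. We instead identify $\xi$ and $m$ as slopes of one convex function, the optimal decoding score, and bound them by convex comparison. The angle still shrinks in every idealized round. While it is large, however, the decoded segments grow longer and the estimate grows shorter. The threshold is determined by which of these two processes finishes first.

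**Our Results.** Let $r=\|\mu\|$ and $\chi=(1-\delta)/\delta$.

In Section 3 we consider an infinitely long sequence. We estimate the decoding score, and show that $\tan\theta_t$ contracts geometrically at every separation.

In Section 4 we turn to one finite sequence, reused in all rounds. If $\chi r^2\ge(\frac12+\eta)\log d$ and $n\ge d^{3+\eta}$, Viterbi training learns the model in $O(\log n)$ rounds. If the initial switching probability is exactly $1/2$, a sufficiently large constant $r$ is enough.

In Section 5 we prove the matching lower bound. If $\chi r^2\le(\frac12-\eta)\log d$ and $n\ge d^3$, the algorithm collapses from every initial switching probability in $(0,1/2)$. For fixed $r$, it collapses whenever $d$ and $n/d$ tend to infinity.

In Section 6 we hold the switching probability at a value $\delta_0$. The threshold is then $2(1+\chi r^2)=\log\frac{1-\delta_0}{\delta_0}$.

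Our results concern the symmetric two-state model, with an initial estimate of fixed length. The thresholds are sharp in the separation. We do not claim that the sequence lengths in our upper bounds are optimal.

**Related Work.** Hard assignments give asymptotically biased estimates, for mixtures [BW78] and for hidden Markov models [LK08]. Merhav and Ephraim [ME91] show that the Viterbi objective approximates the likelihood when each observation is a long frame. Allahverdyan and Galstyan [AG11] compare Viterbi training with maximum likelihood in a solvable discrete model. Cohen and Smith [CS10] prove hardness results for Viterbi training of grammars, and argue for uniform initialization. None of these works determines the outcome of a random start with Gaussian emissions.

For our model, Yang, Balakrishnan and Wainwright [YBW17] prove that Baum–Welch converges from a ball around the truth, given enough separation. Zhang and Weinberger [ZW22] give a spectral estimator with nearly minimax error. It is consistent at any fixed separation once $n/d\to\infty$, so our lower bound is a property of the algorithm and not of the problem.

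For two-component mixtures, the global convergence of EM is proved in [XHM16, DTZ17, WZ21]. Lu and Zhou [LZ16] analyze Lloyd's algorithm, and the last stage of our upper bound is an argument of their type. Lederman et al. [LSC+26] show that Lloyd's algorithm stalls in high dimension because each point attracts its own centroid. That is a finite-sample effect, whereas the failure shown here persists as $n\to\infty$.

The Viterbi score is the ground-state energy of a random-field Ising chain. For independent fields, its behavior at large penalty is known [NP89, FLM01, GG22]. Lemma 2 is a version for Markov-modulated fields, and we prove it directly.

## 2 The Setting

Let $y_1,\dots,y_n$ be a stationary Markov chain on $\{\pm1\}$ that switches state with probability $\delta\in(0,1/2]$. We observe $x_i=y_i\mu+g_i$, where $\mu\ne0$ and the $g_i$ are independent $N(0,I_d)$ vectors, independent of $y$. Let $G$ be the $n\times d$ matrix with rows $g_i$. For a path $z\in\{\pm1\}^n$, let $N(z)$ be its number of switches.

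The following algorithm maximizes the joint likelihood of data and path, alternately over the path and over the parameters $(w,\delta)\in\mathbb R^d\times[0,1/2]$.

**Viterbi-train$(x_1,\dots,x_n;\,w_0,\delta_0)$.** For $t=0,1,2,\dots$:

1. Let $\lambda_t=\log\frac{1-\delta_t}{\delta_t}$, and let $z^t$ be any maximizer of $\sum_i z_i\langle x_i,w_t\rangle-\lambda_tN(z)$.
2. Set $w_{t+1}=\frac1n\sum_i z^t_ix_i$ and $\delta_{t+1}=\min\{\frac12,\frac{N(z^t)}{n-1}\}$.

If $\delta_t=0$, only constant paths are allowed in Step 1. A *random start* means that $\delta_0\in(0,1/2]$ and $\|w_0\|>0$ are fixed, and that the direction of $w_0$ is uniform and independent of the data.

**Notation.** We write $r=\|\mu\|$, $b=\mu/r$, $\chi=(1-\delta)/\delta$ and $K=1+\chi r^2$. Negating $w_t$ negates the rest of the run, so in each round we assume that $\langle w_t,\mu\rangle\ge0$. All conclusions hold up to this sign.

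Let $u_t=w_t/\|w_t\|$, and let $\theta_t$ be the angle between $u_t$ and $\mu$. Define
$$\tau_t=r\cos\theta_t,\qquad s_t=\frac{\lambda_t}{\|w_t\|},\qquad v_t=\sqrt{1+\chi\tau_t^2},\qquad \beta_t=\frac{v_t}{v_t+s_t}.$$
Step 1 decodes the scalar sequence $Gu_t+\tau_ty$ with a penalty of $s_t$ per switch. We let $m_t=\langle z^t,y\rangle/n$ be the overlap of the decoded path with the truth, and $p_t=N(z^t)/n$. When discussing one round, we drop $t$ and use primes for $t+1$.

The letters $a$ and $C$ denote positive constants that depend only on $\delta$ and may change from line to line. Asymptotic notation refers to $d\to\infty$, with $\delta,\delta_0,\|w_0\|$ and $\eta\in(0,1/2)$ fixed, and is uniform in $t$. We assume $n\ge2d$. We say that the algorithm *learns the model* if, in every round after the first $O(\log n)$,
$$\|w_t-\mu\|+|\delta_t-\delta|+(1-m_t)\le C\Big(e^{-r^2/16}+\sqrt{d/n}\Big).$$

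## 3 Exact Estimation

We first study the limit of a very long sequence. For $h\in\mathbb R^n$ and $s\ge0$, define
$$F_s(h)=\frac1n\max_z\big[\langle z,h\rangle-sN(z)\big],\qquad \varphi(\sigma,\tau,s)=\lim_{n\to\infty}\mathbf E\,F_s(\sigma g+\tau y),$$
where $g\sim N(0,I_n)$. The limit exists (Appendix A.1). The function $\varphi$ is nonnegative, jointly convex and homogeneous of degree one. It is even in $\sigma$ and in $\tau$, and hence nondecreasing in $|\sigma|$ and $|\tau|$. It is nonincreasing in $s$.

The main lemma of this section measures how much the signal adds to the score. Its bounds are multiplicative, which is needed because $\tau$ starts at order $r/\sqrt d$.

**Lemma 1.** *For all $\tau,s\ge0$,*
$$\frac{a\tau^2}{1+\tau+s}\le\varphi(1,\tau,s)-\varphi(1,0,s)\le\frac{C\tau^2}{1+\tau+s}.$$

The constants in our thresholds come from the next lemma.

**Lemma 2.** *Let $v=\sqrt{\sigma^2+\chi\tau^2}>0$. Then*
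$$\frac{av^2}{v+s}\le\varphi(\sigma,\tau,s)\le\frac{Cv^2}{v+s}.$$
*For $s>0$ we also have $|\varphi(\sigma,\tau,s)-v^2/s|\le Cv^3/s^2$ and $\varphi(1,0,s)\le1/s$.*

Both proofs are in the Appendix.

In any round, $(\langle z,Gu\rangle/n,\ m,\ -p)$ is a subgradient of $(\sigma,\tau,s)\mapsto F_s(\sigma Gu+\tau y)$ at $(1,\tau,s)$. We therefore define an *idealized round* by $w'=\xi u+m\mu$, where $(\xi,m,-p)$ is any subgradient of $\varphi$ at $(1,\tau,s)$.

**Theorem 3.** *In an idealized round with $\theta<\pi/2$, for every $r>0$ and $s\ge0$,*
$$\tan\theta'\le\frac{\tan\theta}{1+ar^2/v}.$$

*Proof.* Convexity and Lemma 1 give $m\ge[\varphi(1,\tau,s)-\varphi(1,0,s)]/\tau\ge a\beta\tau/v$. Convexity and Lemma 2 give $0\le\xi\le\varphi(1+v,\tau,s)/v\le C\beta$. Now substitute into
$$\tan\theta'=\frac{\xi\sin\theta}{\xi\cos\theta+mr}.\qquad\square$$

**Where the Threshold Comes From.** The following calculation is heuristic, and no proof relies on it. For large $s$, differentiating the approximation $\varphi\approx v^2/s$ suggests that
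$$w'\approx\frac2\lambda\,(I+\chi\mu\mu^\top)\,w,\qquad \lambda'\approx2\log s.$$
Suppose that $K$ is of order $\log d$. The angle needs about $\frac12\log d/\log\log d$ rounds to become small. Most of these rounds multiply $s$ by $(\log d)^{1+o(1)}$, so at the end $s\approx\sqrt d$ and $\lambda\approx\log d$. From then on, the length of $w$ is multiplied by $2K/\lambda$ in each round. It recovers if $K>\frac12\log d$, and otherwise it keeps shrinking.

## 4 Finite Samples

We now analyze the algorithm on one finite sequence. Set
$$\epsilon=C\sqrt{\frac dn\log\frac nd}$$
for a sufficiently large $C$. The main lemma of this section holds for all inputs to a round at once, which is what allows the data to be reused.

**Lemma 4.** *There is $a_0=a_0(\delta)>0$ such that, with probability at least $1-Ce^{-d}$, the following hold for every input $(w,\lambda)$ with $\epsilon\le a_0\beta$, and for every optimal path.*

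*(a) $w'=\xi u+m\mu+\zeta$, where $0\le\xi\le C\beta$ and $\|\zeta\|\le C\min\{\beta,\sqrt{\epsilon v\beta}\}$.*

*(b) If $\epsilon\le a_0\beta\tau^2/v^2$, then $m\ge a\beta\tau/v$. If $\tau\le1$, then $|m|\le C\beta(\tau+\sqrt{\epsilon/\beta})$.*

*(c) $a\beta^2\le p\le C\beta^2$ and $\|w'\|\ge av\beta$. Consequently,*
$$|\lambda'-2\log(1/\beta)|\le C,\qquad \frac1{\beta'}\le1+s'\le\frac{C(1+\log(1/\beta))}{\beta}.$$

*(d) If $\beta\le a_0$ and $E=\sqrt{\beta+\epsilon/\beta}$, then $\|w'\|\ge(2-CE)v^2/s$ and $p\le(1+CE)v^2/s^2$.*

The decoder is discontinuous, so we do not try to show that its output concentrates. We show that its score concentrates, and recover the output from secants of the score.

**Lemma 5.** *With probability at least $1-Ce^{-d}$, we have $\|G\|\le3\sqrt n$ and, for all $q\in\mathbb R^d$, $\tau\in\mathbb R$ and $s\ge0$,*
$$|F_s(Gq+\tau y)-\varphi(\|q\|,\tau,s)|\le\epsilon\,(\|q\|+|\tau|).$$

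We call this the *good event*. Lemma 4 holds on it, and yields our upper bound.

**Theorem 6 (Large separation).** *Suppose that $n\ge d^{3+\eta}$ and $\chi r^2\ge(\frac12+\eta)\log d$. Then, from a random start, Viterbi-train learns the model with probability $1-o(1)$.*

In this regime the final error is $d^{-\Omega(1)}$.

**Effect of Initialization.** Section 5 shows that no fixed $\delta_0<1/2$ improves on Theorem 6, even if $\delta_0$ is the true value. Uniform initial transitions behave differently. The penalty then starts at zero, and the angle becomes small before the penalty has grown.

**Theorem 7 (Uniform transitions).** *There is $r_0=r_0(\delta)$ such that, if $r\ge r_0$ and $n\ge d^{3+\eta}$, then from a random start with $\delta_0=1/2$, Viterbi-train learns the model with probability $1-o(1)$.*

The proofs for this section are in Appendix A.2.

## 5 Lower Bounds

We now show that the separation in Theorem 6 is necessary.

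**Theorem 8 (Small separation).** *Let $d\to\infty$ and $n/d\to\infty$, and put $\ell=\min\{\log d,\frac12\log(n/d)\}$. Suppose that $\chi r^2\le(\frac12-\eta)\ell$. Then, from a random start with $\delta_0<1/2$, with probability $1-o(1)$,*
$$\sup_{t\ge0}|m_t|=o(1)\qquad\text{and}\qquad\sup_{t\ge\ell}\big(\|w_t\|+\delta_t\big)=o(1).$$

For $n\ge d^3$ we have $\ell=\log d$, which matches Theorem 6.

The proof uses two lemmas, which are proved in Appendix A.3. The first says that the penalty grows whenever the projected data are almost pure noise.

**Lemma 9.** *For all $0<s_-<s_+<\infty$ and $\eta>0$, there is $\kappa>0$ with the following property. On the good event, every round with $s\in[s_-,s_+]$ and $\epsilon+\tau+(1+r)|m|\le\kappa$ satisfies $s'\ge(1+\kappa)s$ and $\|w'\|\le(2+\eta)/s$.*

The second controls large penalties, whatever the angle.

**Lemma 10.** *For every $\eta>0$ there is $\kappa>0$ such that the following hold on the good event, whenever $x\le\kappa$ and $\epsilon\le\kappa x$.*

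*(i) A round with $\sqrt K/x\le s\le\infty$ has $p\le(1+\eta)x^2$.*

*(ii) A round with $p\le x^2$ has $\|w'\|\le(2+\eta)\sqrt K\,x$ and $|m|\le Cx$.*

*Proof (of Theorem 8).* Assume the good event, and that $\cos\theta_0\le\ell/\sqrt d$. Both hold with probability $1-o(1)$. Note that $\epsilon\le C\sqrt\ell\,e^{-\ell}$. Put $x=e^{-(1-\eta)\ell/2}$. Then $x\to0$ and $\epsilon/x\to0$. For large $\ell$, we have $K\le\ell$ and $\log(1/x)\ge(1+\eta)K$.

*The collapse is permanent.* Suppose that $p_t\le x^2$. Then $\lambda_{t+1}\ge(2-o(1))\log(1/x)$, and Lemma 10(ii) gives $\|w_{t+1}\|\le(2+o(1))\sqrt Kx$. Hence
$$s_{t+1}\ge(1+\eta/2)\sqrt K/x.$$
Lemma 10(i), applied at $x/(1+\eta/2)$, gives $p_{t+1}\le x^2$. So from round $t$ on we have $|m|\le Cx$, $\|w'\|\le3\sqrt Kx$ and $\delta'\le2x^2$. All three are $o(1)$.

Let $t_*$ be the first round with $s_t\ge2\sqrt K/x$. By Lemma 10(i), $p_{t_*}\le x^2$. Let $T=(\frac12-\frac\eta4)\ell/\log\ell$. It remains to show that $t_*<T$, and that $m_t=o(1)$ for $t<t_*$.

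*The angle moves slowly.* Let $\omega_t=\cos\theta_t+\sqrt{\epsilon/\beta_t}$, so that $\omega_0\le2\ell e^{-\ell/2}$. For $t<t_*$ we have $\beta_t\ge x/(3\sqrt K)$. Thus Lemma 4 applies, and $\log(1/\beta_t)\le\ell$. If also $\tau_t\le1$, parts (a)–(c) give
$$(1+r)|m_t|\le CK\beta_t\omega_t,\qquad \cos\theta_{t+1}\le\frac{\xi\cos\theta_t+r|m_t|+\|\zeta\|}{a\beta_t}\le CK\omega_t.\tag{1}$$
Since $1/\beta_{t+1}\le C\ell/\beta_t$, we get $\omega_{t+1}\le C\ell\,\omega_t$. By induction, for $t\le\min\{t_*,T\}$,
$$\omega_t\le2\ell e^{-\ell/2}(C\ell)^T=e^{-(\eta/4-o(1))\ell}.$$
This bound also maintains $\tau_t\le1$ during the induction. In each such round before $t_*$, both $\tau_t$ and $(1+r)|m_t|$ are $o(1)$, and $\|w_{t+1}\|\le C\beta_t$.

*The penalty grows quickly.* In those rounds, Lemma 4(c) gives
$$s_{t+1}\ge\frac{2\log(1/\beta_t)-C}{C\beta_t}\ge a\,s_t\log s_t\ge2s_t$$
whenever $s_t$ exceeds a large constant $s_+$. As $\delta_0<1/2$, the initial penalty $s_0$ is a positive constant. Lemma 9 gives $s_{t+1}\ge(1+\kappa)s_t$ on $[s_0,s_+]$.

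Therefore $\log s_t$ reaches $\ell/\log^2\ell$ within $O(\ell/\log^2\ell)$ rounds. Each later round adds at least $(1-o(1))\log\ell$ to $\log s_t$. It follows that
$$t_*\le\Big(\frac{1-\eta}2+o(1)\Big)\frac\ell{\log\ell}<T.\qquad\square$$

## 6 Viterbi Training with Fixed Transitions

Finally, we consider the version that keeps $\delta_t=\delta_0$ and updates only the mean. Let $\lambda=\log\frac{1-\delta_0}{\delta_0}$. The estimate can still shrink, but the numerator of $s_t$ no longer grows with it.

**Theorem 11.** *Fix $r>0$ with $2K\ne\lambda$. There is $C_0$, independent of $d$, with the following property. If $n\ge d^{C_0}$, then from a random start, with probability $1-o(1)$, for all $t\ge C_0\log d$:*

*(i) if $2(1+\chi r^2)<\lambda$, then $\|w_t\|+|m_t|=o(1)$;*

*(ii) if $2(1+\chi r^2)>\lambda$, then $\theta_t=o(1)$, and $\|w_t\|$ and $m_t$ are bounded below by a positive constant.*

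The proof is in Appendix A.4. At $\lambda=0$ the algorithm is symmetric $2$-means, and there is no separation requirement, in agreement with [CDV09]. This remains so exactly when $\lambda\le2$.

## Appendix

### A.1 Proofs of Lemmas 1 and 2

**Notation.** Let $\rho=1-2\delta$, so that $\chi=1+2\rho/(1-\rho)$. Let $h=\sigma g+\tau y$ with $\sigma\ge0$, and let $\varphi_n=\mathbf EF_s(h)$.

Cutting and joining paths shows that $n\varphi_n$ is subadditive and that $n\varphi_n-s$ is superadditive. By Fekete's lemma, the limit $\varphi$ exists and
$$\varphi\le\varphi_n\le\varphi+s/n.\tag{2}$$

We use two standard consequences of log-concavity. For a normal variable $Z$, the hazard rate is increasing, and the mean excess $\mathbf E[Z-x\mid Z>x]$ is decreasing in $x$.

*Proof (of Lemma 2).* Write $M_i\pm W_i$ for the best score of $z_1,\dots,z_i$, including the cost of a switch into $z_{i+1}=\pm1$. Then $M_0=W_0=0$. With $Y_i=W_{i-1}+h_i$, the Viterbi recursion reads
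$$M_i\pm W_i=M_{i-1}+\max\{\pm Y_i,\ \mp Y_i-s\}.$$
So $W_i$ is $Y_i$ clipped to $[-s/2,s/2]$, and $M_i=M_{i-1}+e_i$, where $e_i=(|Y_i|-s/2)_+$. As $nF_s(h)=M_n+|W_n|$, we have $\frac1n\sum_i\mathbf Ee_i\to\varphi$. Moreover,
$$(W_{i-1}+h_i)^2=W_i^2+se_i+e_i^2.\tag{3}$$

We first handle the cross term. Let $k_i=\mathbf E[W_iy_i]$ and $k_0=0$. The Markov property gives
$$\mathbf E[W_{i-1}h_i]=\tau\rho k_{i-1},\qquad |k_i-\rho k_{i-1}-\tau|\le\mathbf Ee_i.$$
Since $|k_i|\le s/2$, the average of the $k_{i-1}$ is within $C\varphi+o(1)$ of $\tau/(1-\rho)$ as $n\to\infty$.

Next we bound $\mathbf Ee_i^2$. Given $W_{i-1}$ and $y_i$, the variable $e_i$ is a sum of two terms $Z_+$ with disjoint supports. Each $Z$ is normal, with standard deviation $\sigma$ and mean at most $|\tau|$. For such a variable, $\mathbf E[Z\mid Z>0]\le\sigma+|\tau|$, and so
$$\mathbf EZ_+^2=2\int_0^\infty\mathbf E(Z-x)_+\,dx\le2(\sigma+|\tau|)\,\mathbf EZ_+.$$
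This also holds when $\sigma=0$. Hence $\mathbf Ee_i^2\le Cv\,\mathbf Ee_i$.

Now take expectations in (3), average over $i$, and let $n\to\infty$. As $\sigma^2+\tau^2+2\rho\tau^2/(1-\rho)=v^2$, we obtain
$$|s\varphi-v^2|\le Cv\varphi.\tag{4}$$
This gives $\varphi\ge v^2/(s+Cv)$, and also $\varphi\le2v^2/s$ when $s\ge2Cv$. Together with $\varphi\le\mathbf E|h_1|\le v$, these prove the first claim. Substituting $\varphi\le Cv^2/s$ into (4) proves the second. When $\tau=0$ the cross term vanishes, and dropping $e_i^2$ from (3) gives $s\varphi\le\sigma^2$. $\square$

*Proof (of Lemma 1).* Write $\Delta(\tau)=\varphi(1,\tau,s)-\varphi(1,0,s)$.

*Comparison with independent signs.* Let $D_1=y_1$ and $D_i=y_i-\rho y_{i-1}$. These are martingale differences with $2\delta\le|D_i|\le2$. We have $y=AD$, where $A=(I-\rho S)^{-1}$ and $S$ is the shift matrix. The matrix $B=2\delta A$ has norm at most $1$ on $\ell_1$ and on $\ell_2$, and $BB^\top\succeq\delta^2I$.

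A convex function of one variable lies below its chord on $[-2,2]$. Outside $(-2\delta,2\delta)$, it lies above the line through its values at $\pm2\delta$. Apply these facts conditionally on the past, replacing $D_n,D_{n-1},\dots,D_1$ in turn. For every convex $\Psi$, and a vector $R$ of independent uniform signs, we get
$$\mathbf E\Psi(BR)\le\mathbf E\Psi(y)\le\mathbf E\Psi(BR/\delta).\tag{5}$$
We also use that the expectation of a convex function of a centered Gaussian vector increases with the covariance.

*Upper bound.* For $\tau\ge1$, the bound follows from Lemma 2. Let $\tau\le1$. Realize $R$ as the signs of a standard Gaussian vector $\tilde g$, so that $R=\sqrt{\pi/2}\,\mathbf E[\tilde g\mid R]$. By (5) and Jensen's inequality,
$$\varphi(1,\tau,s)\le\varphi(\sqrt{1+C\tau^2},0,s).$$
By convexity and Lemma 2, $\sigma\mapsto\varphi(\sigma,0,s)$ has slope $O(1/(1+s))$ on bounded intervals. So $\Delta(\tau)\le C\tau^2/(1+s)$.

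*Lower bound for small $\tau$.* Let $\tau\le1$. Write $g=B\tilde g+\hat g$, where $\tilde g\sim N(0,I)$, $\hat g\sim N(0,I-BB^\top)$ and $R$ are independent. Then $g+\tau BR=B(\tilde g+\tau R)+\hat g$.

A uniform sign and a standard normal variable have the same first three moments. By Taylor's theorem, the distribution functions of $\tilde g_i+\tau R_i$ and $N(0,1+\tau^2)$ are therefore within $\frac{\tau^4}6\|\Phi^{(4)}\|_1$ in $L^1$, where $\Phi$ is the normal distribution function. So these two variables can be coupled at expected distance $C\tau^4$.

Use this coupling in each coordinate. The function $F_s$ is $\frac1n$-Lipschitz on $\ell_1$, and the resulting Gaussian vector has covariance $I+\tau^2BB^\top$. With (5), this gives
$$\varphi(1,\tau,s)\ge\varphi(\sqrt{1+\delta^2\tau^2},0,s)-C\tau^4.$$
By convexity, $\varphi(\sigma,0,s)\ge\sigma\varphi(1,0,s)$ for $\sigma\ge1$. Hence $\Delta(\tau)\ge a\tau^2/(1+s)-C\tau^4$. This proves the lower bound for $\tau\le\tau_1:=\sqrt{a/(1+s)}$, with $a$ small enough.

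*Lower bound for the remaining $\tau$.* By convexity, $\Delta(\tau)/\tau$ is nondecreasing. Let $C_1$ be a large constant. If $s\le C_1$, then $\Delta(\tau_1)/\tau_1\ge a$, and we are done.

If $s>C_1$, Lemma 2 gives
$$\Delta(\tau)\ge\frac{\chi\tau^2}s-\frac{C(1+\tau^3)}{s^2}\ge\frac{\tau^2}{2s}\qquad\text{for }\sqrt{C_1/s}\le\tau\le s/C_1.$$
The ratio of $\sqrt{C_1/s}$ to $\tau_1$ is bounded, so monotonicity covers the interval between them. For $\tau\ge s/C_1$, monotonicity gives $\Delta(\tau)/\tau\ge1/(2C_1)$. $\square$

### A.2 Proofs of the Finite-Sample Bounds

*Proof (of Lemma 5).* The bound on $\|G\|$ fails with probability at most $e^{-n/2}\le e^{-d}$. By homogeneity, we may assume that $\|q\|+|\tau|=1$.

Fix $(q,\tau,s)$. Given $y$, the score is an $n^{-1/2}$-Lipschitz function of a standard Gaussian vector. Its conditional mean changes by at most $2/n$ when one $y_i$ changes. Two copies of the chain started in opposite states can be coupled to differ in $1/(2\delta)$ positions on average. So the Doob martingale of the conditional mean has increments at most $1/(\delta n)$. By Gaussian concentration and Azuma's inequality, the score deviates from $\varphi_n$ by more than $x$ with probability at most $4e^{-anx^2}$.

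For $s\le\sqrt n$, take a net of mesh $\sqrt{d/n}$ in $(q,\tau,s)$. The logarithm of its size is at most $Cd\log(n/d)$. When $\|G\|\le3\sqrt n$, both the score and $\varphi$ are $O(1)$-Lipschitz in these parameters. A union bound and (2) prove the claim in this range.

For $s>\sqrt n$, both functions lie between $0$ and their values at $s=\sqrt n$, where $\varphi\le C/\sqrt n$. Enlarging the constant in $\epsilon$ covers this range too. $\square$

*Proof (of Lemma 4).* Assume the good event, and let $\gamma=G^\top z/n$, so that $w'=\gamma+m\mu$. The path $z$ is feasible for every decoding problem and optimal for its own. So for all $q$, $\tilde\tau$ and $\tilde s\ge0$,
$$\langle\gamma,q\rangle+m\tilde\tau-p\tilde s\le\varphi(\|q\|,\tilde\tau,\tilde s)+\epsilon(\|q\|+|\tilde\tau|),\tag{6}$$
$$\langle\gamma,u\rangle+m\tau-ps\ge\varphi(1,\tau,s)-2\epsilon v.\tag{7}$$
Subtracting gives, whenever $\|q\|+|\tilde\tau|\le4v$,
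$$\langle\gamma,q-u\rangle+m(\tilde\tau-\tau)-p(\tilde s-s)\le\varphi(\|q\|,\tilde\tau,\tilde s)-\varphi(1,\tau,s)+6\epsilon v.\tag{8}$$
In each use of (8), the arguments that we do not mention stay at $(u,\tau,s)$. By Lemma 2, $av\beta\le\varphi(1,\tau,s)\le Cv\beta$. We take $a_0\le1/8$ sufficiently small.

(c) By (7), $\|w'\|\ge\langle w',u\rangle\ge av\beta$.

Take $\tilde s=C_1(v+s)$, with $C_1$ so large that $\varphi(1,\tau,\tilde s)\le\frac12\varphi(1,\tau,s)$. Then (8) gives $p\tilde s\ge av\beta$, so $p\ge a\beta^2$. If $s\ge v$, the choice $\tilde s=s/2$ gives $p\le Cv\beta/s\le C\beta^2$. If $s<v$, then $p\le1\le4\beta^2$. The bounds on $\lambda'$ and $s'=\lambda'/\|w'\|$ follow.

(a) Use (6) with $q=\gamma/\|\gamma\|$, $\tilde\tau=0$ and $\tilde s=1/\beta$. This gives $\|\gamma\|\le C\beta+p/\beta+\epsilon\le C\beta$. Set $\xi=\langle\gamma,u\rangle_+$ and $\zeta=\gamma-\xi u$. If $\epsilon v\ge\beta$, we are done.

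Otherwise, (8) with $q=0$ gives $\langle\gamma,u\rangle\ge-6\epsilon v\ge-6\sqrt{\epsilon v\beta}$. Let $e$ be any unit vector orthogonal to $u$, and take $q=u+xe$ with $x=\sqrt{\epsilon v/\beta}\le1$. By convexity,
$$x\langle\gamma,e\rangle\le(\sqrt{1+x^2}-1)\,\frac{\varphi(1+v,\tau,s)}v+6\epsilon v\le C\beta x^2.$$
These two bounds give $\|\zeta\|\le C\sqrt{\epsilon v\beta}$.

(b) With $\tilde\tau=0$, (8) and Lemma 1 give $m\tau\ge a\beta\tau^2/v-6\epsilon v$, which proves the first claim. For the second, let $x=\tau+\sqrt{\epsilon/\beta}$ and take $\tilde\tau=\tau\pm x$. As $\varphi(1,\tau,s)\ge\varphi(1,0,s)$, Lemma 1 gives $|m|x\le C\beta x^2+C\epsilon\le C\beta x^2$.

(d) Here $E\le1/2$, and both $v^3/s^2$ and $\epsilon v$ are at most $2E^2v^2/s$. Take $(q,\tilde\tau)=(1-E)(u,\tau)$ in (8). By Lemma 2,
$$E\langle w',u\rangle\ge\big(1-(1-E)^2-CE^2\big)\,v^2/s.$$
Taking $\tilde s=(1-E)s$ instead gives
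$$Eps\le\Big(\frac1{1-E}-1+CE^2\Big)\,v^2/s.$$
Dividing by $E$ proves both claims. $\square$

Theorems 6 and 7 share two further lemmas. In both, $r_0$ is large and $a_1>0$ is small, depending only on $\delta$.

**Lemma 12.** *On the good event, suppose that $r\ge r_0$ and $\epsilon\le a_1\beta\min\{1,\tau^2\}$. Then $\tau'\ge\min\{ar^2\tau,\ r/2\}$. If $\tau\ge1$, then also $\tan\theta'\le C/r$.*

*Proof.* By Lemma 4(a) and (b), $mr\ge ar\beta\min\{1,\tau\}$ and $\|\zeta\|\le C\beta\min\{1,\tau\}$. For large $r_0$, it follows that $\langle w',b\rangle\ge ar\beta\min\{1,\tau\}$. The part of $w'$ orthogonal to $b$ has length at most $C\beta$. So $\cot\theta'\ge ar\min\{1,\tau\}$. Finally, use $\cos\theta'\ge\min\{1,\cot\theta'\}/\sqrt2$. $\square$

**Lemma 13.** *Let $r\ge r_0$ and $\epsilon\le a_1/2$. With probability at least $1-Ce^{-d}$, every run that reaches $\tau_t\ge1$ and $\beta_t\ge1/2$ within $O(\log n)$ rounds learns the model.*

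*Proof.* After such a round, Lemmas 12 and 4(c) give $\tan\theta'\le C/r$ and $s'\le C$. By induction, all later rounds have $\tau\ge7r/8$ and $s\le r/8$.

By standard tail bounds, with probability at least $1-Ce^{-d}$:

- $\|G^\top y\|\le3\sqrt{nd}$;
- $|N(y)/(n-1)-\delta|\le\sqrt{d/n}$;
- at most $4ne^{-r^2/8}+d$ entries of $Gb$ have absolute value $r/2$ or more.

Let $h=Gu+\tau y$. Changing one state alters the penalty by at most $2s$, so
$$z_i=\operatorname{sign}(h_i)\quad\text{whenever }|h_i|>s.\tag{9}$$
Thus $z_i\ne y_i$ forces $|(Gu)_i|\ge3r/4$. Let $f=(1-m)/2$ be the fraction of errors. Using $\|G\|\le3\sqrt n$ and $Gu=Gb+G(u-b)$, we get
$$f\le\frac{16}{r^2},\qquad f\le4e^{-r^2/8}+\frac dn+\frac{144\|u-b\|^2}{r^2}.$$
Since $w'-\mu=-2f\mu+G^\top(z-y)/n+G^\top y/n$,
$$\|w'-\mu\|\le14\sqrt f+3\sqrt{d/n}\le C\Big(e^{-r^2/16}+\sqrt{d/n}+\frac{\|u-b\|}r\Big).$$
The right side is $O(1)$, and $\|u-b\|\le2\|w-\mu\|/r$. For large $r_0$ the recursion contracts by a factor of two. After $O(\log n)$ rounds it gives the required bounds on $\|w-\mu\|$ and $f$. Finally, $|\delta'-\delta|\le\sqrt{d/n}+4f$. $\square$

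In the next two proofs we put $\ell=\log d$, and we have $\epsilon\le d^{-1-\eta/3}$ for large $d$. We assume the good event, the event of Lemma 13, and $\cos\theta_0\ge1/(\ell\sqrt d)$. Together these have probability $1-o(1)$.

*Proof (of Theorem 6).* Here $r^2\ge a\ell$, so $r\to\infty$.

*The angle becomes small.* Let $t_1$ be the first round with $\tau_t\ge1$. We claim that, for $t<t_1$,
$$\tau_t\ge(a\ell)^t\tau_0\qquad\text{and}\qquad\beta_t\ge(C\ell)^{-t}\beta_0.$$
Suppose that these hold at some $t<t_1$. The first forces $t\le(\frac12+o(1))\ell/\log\ell$, and the second then gives $\beta_t\ge d^{-1/2-o(1)}$. Also $\beta_t\tau_t^2\ge\beta_0\tau_0^2$, which is much larger than $\epsilon$. So Lemmas 12 and 4(c) apply, and they continue the induction.

The bound on $\beta$ extends in the same way to rounds $t_1$ and $t_1+1$. Applying Lemma 12 in round $t_1$, we obtain
$$\tan\theta_{t_1+1}\le C/r,\qquad\beta_{t_1+1}\ge d^{-1/2-o(1)}.$$

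*The length recovers.* Consider a round with $\tan\theta\le C/r$ and $\beta\ge d^{-1/2-o(1)}$. Then $v^2=(1-o(1))K$ and $\epsilon/\beta=o(1)$. Lemma 12 preserves the bound on the angle, and Lemma 4(c) gives $\lambda'\le(1+o(1))\ell$.

If $\beta$ is below a sufficiently small constant $\beta_\eta$, Lemma 4(d) gives
$$s'=\frac{\lambda'}{\|w'\|}\le\frac{(1+o(1))\,\ell}{(2-CE)K}\,s\le\frac s{1+\eta}.$$
So the lower bound on $\beta$ is preserved as well, and some round with $\beta\ge\beta_\eta$ occurs within $O(\ell)$ further rounds. After that round, Lemma 4(c) gives $s'=O(1)$, while $\tau'\to\infty$. Lemma 13 now applies. $\square$

*Proof (of Theorem 7).* Consider a round with $s\le\tau<1$ and $\tau\ge\tau_0$. Then $\beta\ge1/2$ and $\epsilon=o(\tau^2)$.

Let $h=g+\tau y$, and let $p^\circ=\Pr[\operatorname{sign}h_1\ne\operatorname{sign}h_2]$. Comparing with the signs of $g$ shows that $p^\circ\ge\frac12-2\tau$. The path $\operatorname{sign}(h)$ is feasible, and by (9) an optimal path differs from it only at small entries. So for every $\tilde s\ge0$,
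$$0\le\varphi(1,\tau,\tilde s)-\big(\mathbf E|h_1|-\tilde sp^\circ\big)\le2\tilde s\Pr[|h_1|\le\tilde s]\le2\tilde s^2.$$
Using (8) with $\tilde s=s+\tau$, we get $p\ge\frac12-C\tau$. Lemma 4(c) gives $p\ge a$ and $\|w'\|\ge a$. Hence $\lambda'\le C\tau$ and $s'\le C_1\tau$, where $C_1$ depends only on $\delta$.

For large $r_0$, Lemma 12 gives $\tau'\ge\max\{2,C_1\}\,\tau$. Thus $\tau$ at least doubles, and the inequality $s\le\tau$ is preserved. It holds initially because $s_0=0$. Within $O(\log d)$ rounds we reach $\tau\ge1$ with $s\le\tau$, and therefore with $\beta\ge1/2$. Lemma 13 completes the proof. $\square$

### A.3 Proofs of the Lower Bounds

Let $g_1,g_2,\dots$ now be independent standard normal scalars. Let $Y_0=0$ and $Y_k=(Y_{k-1}+g_k)_+$. For $s>0$, define
$$T(s)=\min\{k:Y_k\ge s\},\qquad L(s)=\mathbf ET(s).$$
The function $L$ is finite and nondecreasing. It is left-continuous by monotone convergence. Let $c=\sqrt{2/\pi}<0.8$.

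**Lemma 14.** *For $s>0$, we have $L(s)\ge s^2$ and $\log(L(s)-1)>\min\{cs,2\}$. For $0<\tilde s<s$,*
$$\varphi(1,0,\tilde s)-\varphi(1,0,s)\le(s-\tilde s)/L(\tilde s).$$

*Proof.* The process $Y_k^2-k$ is a supermartingale, which gives $L(s)\ge s^2$. We prove the second claim in three ranges.

*Range $s\le1.5$.* We have $Y_k\le\sum_{i\le k}(g_i)_+$. A half-normal variable has hazard rate at least $c$, so it is stochastically smaller than an exponential variable of rate $c$. On average, at least $1+cs$ positive steps are therefore needed to reach $s$. Signs are independent of magnitudes, so $L(s)\ge2+2cs$. Finally, $1+2x>e^x$ for $0<x\le1.2$.

*Range $1.5\le s\le2.5$.* Let $V(x)=x^2+x$. For $x\ge0$, put $Z=x+g_1$ and $Z_-=\max\{-Z,0\}$. Then
$$\mathbf EV(Z_+)-V(x)=1+\mathbf E[Z_--Z_-^2]\le1+\tfrac14\Pr[Z<0]\le\tfrac98.$$
The mean overshoot of $Y_{T(s)}$ above $s$ is at least $\mathbf E[g_1-2.5\mid g_1>2.5]=0.322\ldots$. By optional stopping and Jensen's inequality,
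$$L(s)-1\ge Q(s):=\tfrac89(s+0.3)(s+1.3)-1.$$
We have $Q(1.5)=3.48>e^{1.2}$ and $Q(2.5)>8.4>e^2$. As $Q$ has real roots, $\log Q$ is concave on this interval. So $\log Q(s)>0.8s$ throughout it.

*Range $s\ge2.5$.* Here $L(s)-1\ge Q(2.5)>e^2$.

For the last claim, let $z$ be optimal for $(g_1,\dots,g_n)$ at penalty $\tilde s$. Every interior run $I$ of $z$ has $\sum_{i\in I}z_ig_i\ge\tilde s$, since flipping the run removes two switches.

Let $T_0=0$. Let $T_j$ be the first time by which some interval after $T_{j-1}$ has sum at least $\tilde s$ (for odd $j$) or at most $-\tilde s$ (for even $j$). The increments $T_j-T_{j-1}$ are independent copies of $T(\tilde s)$. Count the interior runs from the first positive one. By induction, $T_j$ occurs no later than the end of the $j$th run. Hence $N(z)\le2+\max\{j:T_j\le n\}$.

The elementary renewal theorem gives $\limsup\mathbf EN(z)/n\le1/L(\tilde s)$. The claim follows from $F_{\tilde s}-F_s\le(s-\tilde s)N(z)/n$. $\square$

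*Proof (of Lemma 9).* Suppose not. Then there is a sequence of rounds, each violating one of the two conclusions, along which $\kappa\to0$. In particular, $n\to\infty$. Pass to a subsequence on which the penalty, the switch fraction and $\langle\gamma,u\rangle$ converge. Call the limits $s$, $p$ and $\xi$.

Taking limits in (6), with $q=u$ and $\tilde\tau=0$, and in (7), we get
$$\xi-p\tilde s\le\varphi(1,0,\tilde s)\quad\text{for all }\tilde s\ge0,\qquad\text{with equality at }\tilde s=s.$$
Thus $\xi>0$, and Lemma 4(a) shows that $\|w'\|\to\xi$.

The choice $\tilde s=0$ gives $\xi\le c$. Letting $\tilde s\uparrow s$ and using Lemma 14 gives $p\le1/L(s)\le1/s^2$. By Lemma 2,
$$\xi=\varphi(1,0,s)+ps\le2/s.$$
So the bound on $\|w'\|$ holds far enough along the sequence. Moreover,
$$\liminf\frac{s'}s\ge\frac{\log(L(s)-1)}{s\xi}\ge\frac{\log(L(s)-1)}{\min\{cs,2\}}>1.$$
So the bound on $s'$ eventually holds too, which is a contradiction. $\square$

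*Proof (of Lemma 10).* (i) Raising the penalty cannot increase the number of switches of an optimal path, as one sees by adding the two optimality inequalities. Since $v\le\sqrt K$, it is enough to treat the penalty $v/x$. There $\beta=x/(1+x)$, and Lemma 4(d) gives $p\le(1+C\sqrt\kappa)x^2$.

(ii) Inequality (6) holds for every path. Use it with $q=w'/\|w'\|$, $\tilde\tau=\langle q,\mu\rangle$ and $\tilde s=\sqrt K/x$. By Lemma 2,
$$\|w'\|\le\varphi(1,r,\tilde s)+p\tilde s+\epsilon(1+r)\le\sqrt K\,x\,(2+Cx+2\epsilon/x).$$
Using (6) with $q=0$, $\tilde\tau=\pm1$ and $\tilde s=1/x$ gives $|m|\le Cx$. $\square$

### A.4 Fixed Transitions: Proof of Theorem 11

In this section, constants may also depend on $r$, $\lambda$ and $\|w_0\|$. All earlier bounds on $w'$, $m$ and $p$ remain valid, since they do not involve the update of $\delta$. We assume the good event and $1/d\le\cos\theta_0\le d^{-1/4}$, which together have probability $1-o(1)$.

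Now $1\le v\le\sqrt K$ and $s=\lambda/\|w\|$. Whenever Lemma 4 applies, part (c) gives
$$\|w'\|\ge a\beta\ge a\min\{1,\|w\|\}.\tag{10}$$

(i) Choose $\eta>0$ so that $\vartheta=(2+\eta)\sqrt{1+\eta}\,K/\lambda<1$. By (1) and (10), both $\tau_t$ and $m_t$ are $o(1)$ for any bounded number of rounds. In those rounds, Lemma 9 gives $s_{t+1}\ge\frac\lambda{2+\eta}s_t$, and this factor exceeds $1$. So $s_t$ passes any given constant within $O(1)$ rounds.

From then on, let $x=\max\{\sqrt K/s_t,\ \epsilon/\kappa\}$, with $\kappa$ from Lemma 10. Apply part (i) of that lemma at $x$, and part (ii) at $\sqrt{1+\eta}\,x$. We obtain
$$\|w_{t+1}\|\le\max\{\vartheta\|w_t\|,\ C\epsilon\},\qquad|m_t|\le C(\|w_t\|+\epsilon).$$
The first bound keeps $s_t$ large, so both hold in all later rounds. This proves (i).

(ii) Let $T=\lceil C_1\log d\rceil$, with $C_1$ chosen below. Choose $C_2$ so that $T$ applications of (10) keep $\|w_t\|\ge d^{-C_2}$. Then choose $C_0$ so that $\epsilon\le d^{-C_2-4}$.

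As long as $\|w_t\|\ge d^{-C_2}$ and $\cos\theta_t\ge1/d$, we have $\epsilon/\beta_t=O(d^{-4})$. Lemma 4 then gives $m\ge a\beta\tau$, $0\le\xi\le C\beta$ and $\|\zeta\|\le Cd^{-2}\|w'\|$. The computation in Theorem 3 yields
$$\theta_{t+1}\le\arctan\frac{\tan\theta_t}{1+a}+Cd^{-2}\le\theta_t-a\sin\theta_t\cos\theta_t+Cd^{-2},$$
where $a$ and $C$ do not depend on $C_1$. So $\pi/2-\theta_t$ grows geometrically until $\theta_t\le\pi/4$, after which $\theta_t$ falls geometrically. For a suitable $C_1$ we have $\theta_T\le1/d$. This bound persists while $\|w_t\|\ge d^{-C_2}$.

In such a round with $t\ge T$, we have $v_t^2=K-o(1)$. Since $2K>\lambda$, there is a constant $\rho_0\in(0,1)$ such that $\|w_t\|\le\rho_0$ implies $\|w_{t+1}\|\ge(1+a)\|w_t\|$. For $\lambda>0$ this follows from Lemma 4(d). For $\lambda=0$ it follows from (10), because $\beta=1$. Combining this with (10),
$$\|w_{t+1}\|\ge\min\{(1+a)\|w_t\|,\ a\rho_0\}.$$
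So the length never falls below $d^{-C_2}$, and after $O(\log d)$ further rounds it stays at least $a\rho_0$. Lemma 4(b) then bounds $m_t$ below by a positive constant. Increasing $C_0$ to cover these rounds completes the proof. $\square$
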